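# Realization of finite-valued processes by general hidden Markov models

Claude

*Autonomous unpublished manuscript*

We determine which stationary processes with values in a finite alphabet are the observations of a hidden Markov model on a general state space, when the emission probabilities are bounded below and the hidden chain is uniformly ergodic with uniformly integrable $m$-step transition densities. Two conditions on the finite-dimensional distributions are together necessary and sufficient. The predictive probabilities must be positive and forget the past exponentially fast, and the minors of order $N$ of certain Hankel matrices must decay at a geometric rate that tends to zero as $N$ grows. Neither finite rank nor an invariant cone is assumed. We also show that the transition density can be taken bounded above and away from zero if and only if the first condition holds and the law is generated by bounded kernels of arbitrary sign.

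*Keywords:* Doeblin condition; exponential memorylessness; Hankel determinants; hidden Markov models; Lyapunov exponents; positive realization

## 1. Introduction

A hidden Markov model (HMM) describes a time series as a noisy function of an unobserved Markov chain. Such models are standard in speech processing, genomics and econometrics (Cappé *et al.* 2005). Every stationary process is a function of the Markov chain formed by its own past, so on a general state space the theory takes its content from the conditions put on the transition kernel.

Douc and Matias (2001) assume that the kernel, or one of its powers, has a density bounded above and away from zero. They show that the prediction filter then forgets its past exponentially fast, and they base the asymptotics of the maximum likelihood estimator on this fact. Jensen and Petersen (1999) and Douc *et al.* (2004) work under similar conditions. These conditions concern an object that cannot be observed, and they leave open which observed processes the theory covers.

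For finitely many hidden states this is the realization problem, which goes back to Blackwell and Koopmans (1957) and Gilbert (1959). The Hankel matrix of word probabilities must have finite rank, but this is not enough (Fox and Rubin 1968), because a linear realization need not be a positive one. Heller (1965), after Dharmadhikari (1963), characterized the finite case by the existence of an invariant polyhedral cone; see also Boyle and Petersen (2011) and Monràs and Winter (2016). The work closest to ours is that of Anderson (1999) and Vidyasagar (2011), who use forgetting to build such a cone under finite rank and further hypotheses. In infinite rank, Lalley (1986) and Berbee (1987) obtain regenerative and Markov representations of processes with rapidly decaying memory. These carry no upper bound on the transition kernel, and Example 2 shows that none can be added in general. We know of no earlier characterization for the classes used in likelihood theory.

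This paper gives such characterizations for finite-valued observations with emission probabilities bounded below. Theorem 1 treats uniformly ergodic chains with uniformly integrable $m$-step densities, a class that contains the models of Douc and Matias. A process has such a representation exactly when it is exponentially memoryless and satisfies an explicit condition on Hankel minors. Theorem 2 treats the two assumptions of Douc and Matias themselves, and shows that exponential memorylessness is the only obstacle to passing from a signed realization to a positive one. The criteria of Theorem 2 still ask for a linear realization of a given type; we do not reduce them to inequalities on minors.

Theorem 2 has two consequences for modelling. For a uniformly ergodic chain with a bounded density, the lower bound on the density puts no further restriction on the law of the observations. Moreover, scalar observation-driven models with analytic coefficients and contracting updates have exactly the law of an HMM of Douc and Matias.

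The main difficulty in Theorem 1 is that no state space is given. Hadamard (1892) showed that Hankel determinants decide whether a power series is meromorphic in the plane, and we need an analogue for series indexed by words. We replace the letters by independent random combinations of letters. A form of Hadamard's argument then produces Lyapunov exponents, although no subadditivity is available. An angle estimate in the manner of Raghunathan (1979) and Ruelle (1982), followed by interpolation back to the letters, gives a realization by compact operators. Compact realizations of non-commutative entire and meromorphic functions are studied by Augat *et al.* (2024). Positivity is obtained from a cone of Hölder functions of the kind used by Liverani (1995).

Section 2 develops the characterization. Section 3 deals with bounded transition densities and gives examples. The longer proofs are in the appendices.

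## 2. Characterization of the law of the observations

Let $\{Y_n\}$ be a stationary process with values in a set $\mathcal Y$ of $d\ge2$ letters. Let $\mathcal Y^*$ be the set of finite words, including the empty word $\varnothing$. Write $|w|$ for the length of $w$, and
$$p(w)\triangleq P(Y_1\cdots Y_{|w|}=w),\qquad p(a|w)\triangleq p(wa)/p(w).$$
For operators indexed by letters, $A_w\triangleq A_{w_k}\cdots A_{w_1}$ when $w=w_1\cdots w_k$. The norm of a signed measure is its total variation mass, and $C$ denotes finite constants that may change from line to line.

A *representation* of $\{Y_n\}$ consists of a standard Borel space $\mathbf K$, a Markov kernel $Q$ with invariant probability $\pi$, and emission probabilities $g(y|x)$, such that the observations of the stationary HMM have the law of $\{Y_n\}$. Every standard Borel space is isomorphic to a compact metric space, so compactness of $\mathbf K$ would be no restriction.

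**Assumption 1.** $Q$ has a density, with respect to some probability measure, which is bounded above and away from zero.

**Assumption 1′.** Some power $Q^m$ satisfies Assumption 1.

**Assumption 1″.** $\sup_x\|Q^n(x,\cdot)-\pi\|\to0$, and there is an $m$ with the following property: for every $\eta>0$ there exists $M$ such that $Q^m(x,\mathcal A)\le M\pi(\mathcal A)+\eta$ for all $x$ and all Borel sets $\mathcal A$.

**Assumption 2.** $\inf_{x,y}g(y|x)>0$.

Assumptions 1, 1′ and 2 correspond to those with the same numbers in Douc and Matias (2001), for one parameter value and a finite alphabet. Each of Assumptions 1, 1′, 1″ implies the next.

We now state two conditions on $p$ alone. For $\varphi=(\varphi_1,\dots,\varphi_k)$, where each $\varphi_i$ maps $\mathcal Y$ to $[0,1]$, put
$$p(u,\varphi,v)\triangleq\sum_{|w|=k}p(uwv)\,\varphi_1(w_1)\cdots\varphi_k(w_k),$$
$$D_N(k)\triangleq\sup\big|\det[p(u_i,\varphi,v_j)]_{1\le i,j\le N}\big|.$$
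The supremum is over all words $u_i,v_j$ and all $\varphi$ of length $k$.

**Condition M.** Every word has positive probability, and there exist $C$ and $\tau\in(0,1)$ such that, for all letters $a$ and words $u,w$,
$$|\log p(a|uw)-\log p(a|w)|\le C\tau^{|w|}.$$

**Condition H.** $\displaystyle\lim_{N\to\infty}\ \limsup_{k\to\infty}D_N(k)^{1/(Nk)}=0.$

**Remark 1.** The Hankel matrix $[p(uv)]$ has finite rank if and only if $D_N(k)=0$ for all $k\ge 0$ once $N$ is large. Condition H relaxes this as Hadamard's criterion for meromorphic functions relaxes Kronecker's criterion for rational ones.

### 2.1. Necessity of the two conditions

**Proposition 1.** *If $\{Y_n\}$ has a representation satisfying Assumptions 1″ and 2, then Conditions M and H hold. Moreover, $Q^m$ is compact on $L_2(\pi)$.*

See Appendix A for the proof.

### 2.2. Lyapunov exponents and compact linear realization

**Definition 1.** *A linear realization of $p$ consists of a real Banach space $E$, bounded operators $A_a$ on $E$, a vector $f\in E$ and a functional $b\in E^*$ such that $p(w)=b(A_wf)$ for every word $w$. Its reachable space is the linear span of the vectors $A_wf$.*

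Let $\mathcal H\triangleq\ell_2(\mathcal Y^*)$, with canonical basis $(\mathbf 1_u)$. Define operators on $\mathcal H$ by
$$(H\mathbf 1_u)(v)\triangleq(2d)^{-|u|-|v|}p(uv),\qquad L_a\mathbf 1_u\triangleq2d\,\mathbf 1_{ua},\qquad (T_ax)(v)\triangleq2d\,x(av).$$
Then $H$ has Hilbert–Schmidt norm at most 2, and $HL_a=T_aH$. For $\psi:\mathcal Y\to[0,1]$, the operators $L_\psi\triangleq\sum_a\psi(a)L_a$ and $T_\psi\triangleq\sum_a\psi(a)T_a$ have norm at most $B\triangleq2d^2$.

Let $\varphi_1,\varphi_2,\dots$ be independent and uniform on $[0,1]^{\mathcal Y}$, and put
$$H_k\triangleq HL_{\varphi_k}\cdots L_{\varphi_1}=T_{\varphi_k}\cdots T_{\varphi_1}H.\tag{1}$$
The entries of $H_k$ are $(2d)^{-|u|-|v|}p(u,\varphi,v)$. Denote its singular values, in decreasing order, by $s_j(H_k)$.

**Proposition 2.** *Under Condition H, there are constants $\lambda_1\ge\lambda_2\ge\cdots\ge-\infty$ with $\lambda_j\to-\infty$ such that $k^{-1}\log s_j(H_k)\to\lambda_j$ almost surely, for every $j$.*

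Kingman's theorem does not give this, since $H_{k+l}$ is not a product of copies of $H_k$ and $H_l$. The shifts $L_a$ and $T_a$ are not compact, but Proposition 2 allows us to replace them by operators that are.

**Proposition 3.** *Under Condition H, $p$ has a linear realization in which every $A_a$ is compact.*

Both propositions are proved in Appendix B.

### 2.3. Positive realization

Assume Condition M. Summing it over the letters of $v$ gives
$$\Big|\log\frac{p(uwv)\,p(w)}{p(uw)\,p(wv)}\Big|\le C\tau^{|w|}.\tag{2}$$
In particular, $p(av)\ge c\,p(v)$ for a constant $c>0$, fixed from now on.

Let $\Omega\triangleq\mathcal Y^{\mathbb N}$, and let $P$ also denote the law of $(Y_1,Y_2,\dots)$. Write $\omega^k$ for the first $k$ letters of $\omega$, and $[w]$ for the cylinder of sequences starting with $w$. Put $\operatorname{dist}(\omega,\omega')\triangleq\tau^n$, where $n$ is the length of the longest common prefix. Let $\operatorname{Lip}(\Omega)$ be the space of Lipschitz functions, with norm $\sup|h|+\operatorname{lip}(h)$.

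By (2), the limit $p_a(\omega)\triangleq\lim_kp(a\omega^k)/p(\omega^k)$ exists, lies in $[c,1]$, and satisfies $\operatorname{lip}(\log p_a)\le C_1$ for some $C_1$. Define
$$\mathcal L_ah(\omega)\triangleq p_a(\omega)h(a\omega).$$
Since $p_a$ is the conditional probability of $Y_0=a$ given the future,
$$P(\mathcal L_wh)=\int_{[w]}h\,dP,\qquad\int_{[v]}\mathcal L_u1\,dP=p(uv).\tag{3}$$

**Lemma 1.** *Assume Condition M, and let $(E,A,f,b)$ be a linear realization. Suppose that, for some $m\ge1$ and some finite-dimensional subspace $U$ of the reachable space,*
$$\inf_{u\in U}\|A_wx-u\|\le(c\tau/2)^m\|x\|\qquad(x\in E,\ |w|=m).\tag{4}$$
*Then there is a bounded linear map $J:E\to\operatorname{Lip}(\Omega)$ with $Jf=1$ and $JA_a=\mathcal L_aJ$.*

Note that (4) holds if the reachable space is dense and the $A_w$, $|w|=m$, are compact.

**Definition 2.** *A signed model consists of a standard Borel space $S$, a bounded family $(e_s)_{s\in S}$ in $\operatorname{Lip}(\Omega)$, and finite signed kernels $K_a$ on $S$, with the following properties: $e_s(\omega)$ is jointly measurable, $e_{s_0}=1$ for some $s_0$, the rows $K_a(s,\cdot)$ form a relatively compact set in total variation, and*
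$$\mathcal L_ae_s=\int K_a(s,ds')\,e_{s'}.$$
*We write $|K|\triangleq\sum_a|K_a|$.*

Given a finite set $I$ and a probability $\mu$ on $S$, let
$$\mathbf K\triangleq\mathcal Y\times\big(I\sqcup(S\times\{+,-\})\big).$$
This space contains $2d$ copies of $S$. Let $\gamma$ be the normalization of the measure that gives unit mass to each point of $\mathcal Y\times I$ and equals $\mu$ on each copy. For $x=(a,s,\pm)$, let $\tilde K(x,\cdot)$ equal $|K|(s,\cdot)$ on each copy and vanish on $\mathcal Y\times I$. For $x\in\mathcal Y\times I$, let $\tilde K(x,\cdot)=0$.

**Proposition 4.** *Assume Condition M, and let a signed model be given. There exist a finite set $I$ and a finite measure $\nu$ on $S$ with the following property. Whenever $\nu$ is bounded by a multiple of $\mu$, the process has a representation on $\mathbf K$ that satisfies Assumption 2 and, for some $\epsilon>0$,*
$$\epsilon\gamma\le Q(x,\cdot)\le C\big(\gamma+\tilde K(x,\cdot)\big)\qquad(x\in\mathbf K).\tag{5}$$

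Thus the signs can be removed, and a minorization gained, while any upper bound on the kernels is kept. Lemma 1 and Proposition 4 are proved in Appendix C.

### 2.4. The realization theorem

**Theorem 1.** *For a stationary process with values in a finite alphabet, the following are equivalent.*

(i) *It has a representation satisfying Assumptions 1″ and 2.*

(ii) *Conditions M and H hold.*

(iii) *Condition M holds, and $p$ has a linear realization by compact operators.*

(iv) *It has a representation on a countable state space such that Assumption 2 holds, the family $\{Q(x,\cdot)\}$ is tight, and $Q(x,\cdot)\ge\epsilon\gamma$ for all $x$, where $\epsilon>0$ and the probability $\gamma$ charges every state.*

**Proof.** Proposition 1 gives (i) ⇒ (ii), and Proposition 3 gives (ii) ⇒ (iii).

Assume (iii). Replace $E$ by the closure of the reachable space, and scale the norm so that $\|f\|=1$. Lemma 1 provides the map $J$. The images of the unit ball under the $A_a$ lie in a compact set. Approximate this set by finite $4^{-j}$-nets and take successive differences. Each of its points is then a sum $\sum_{j\ge0}C4^{-j}x_j$, with $x_j$ in a finite subset $S_j$ of the unit ball.

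Let $S$ be the disjoint union of $\{f\}$ and the $S_j$, and put $e_s\triangleq Js$. The expansion of $A_as$ defines a row $K_a(s,\cdot)$ with mass $C4^{-j}$ on $S_j$. These rows are bounded and tight, so they are relatively compact, and we have a signed model. Apply Proposition 4 with a probability $\mu$ that charges every point. Then (5) gives (iv).

Assume (iv). The minorization implies uniform ergodicity and $\pi\ge\epsilon\gamma$. If $F$ is a finite set with $\sup_xQ(x,F^c)\le\eta$, then
$$Q(x,\mathcal A)\le\frac{\pi(\mathcal A)}{\min_{x'\in F}\pi(x')}+\eta.$$
Hence (i) holds with $m=1$. □

**Remark 2.** By (iv), the law of the observations never shows that the hidden space is continuous, or that several steps are needed in Assumption 1″.

## 3. Realization with a bounded transition density

Because of the upper bound in (5), Proposition 4 also identifies the smaller classes.

**Theorem 2.** *Let $\{Y_n\}$ be a stationary process with values in a finite alphabet.*

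(i) *It has a representation satisfying Assumptions 1 and 2 if and only if Condition M holds and there are a standard Borel probability space $(S,\mu_0)$ and bounded measurable real functions $f$, $b$, $k_a$ such that, for every word,*
$$p(w_1\cdots w_n)=\int f(x_0)\,k_{w_1}(x_0,x_1)\cdots k_{w_n}(x_{n-1},x_n)\,b(x_n)\,d\mu_0^{\otimes(n+1)}.\tag{6}$$

(ii) *It has a representation satisfying Assumptions 1′ and 2 if and only if Condition M holds and $p$ has a linear realization on a Hilbert space in which, for some $m$, every $A_w$ with $|w|=m$ is Hilbert–Schmidt.*

(iii) *It has a finite-state representation with positive transition and emission probabilities if and only if Condition M holds and $[p(uv)]$ has finite rank.*

The proof is in Appendix D. Part (iii) is a variant of the results of Anderson (1999) and Vidyasagar (2011), included for comparison.

**Corollary 1.** *Suppose that $\{Y_n\}$ has a representation satisfying Assumption 2 in which $Q$ is uniformly ergodic and has a bounded density with respect to a probability $\gamma$. Then it has a representation satisfying Assumptions 1 and 2.*

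**Proof.** Formula (6) holds with $\mu_0=\gamma$, $f=d\pi/d\gamma$, $b=1$ and $k_a(x,x')=q(x,x')g(a|x')$, where $q$ is the density.

Let $\mathcal A_0\triangleq\{f>0\}$. The set of $x$ such that $Q^n(x,\mathcal A_0)=1$ for all $n\ge1$ is absorbing and has $\pi$-measure one. On this set $Q(x,\cdot)\le C\gamma(\cdot\cap\mathcal A_0)$, and the right side is absolutely continuous with respect to $\pi$. The restricted chain therefore satisfies Assumption 1″. Proposition 1 gives Condition M, and Theorem 2(i) applies. □

**Remark 3.** Among the examples of Douc and Matias (2001) is the autoregression $X_{n+1}=\alpha X_n+\xi_{n+1}$ with bounded innovations. For $0<|\alpha|<1$, the support of $Q^m(x,\cdot)$ moves with $x$, so this chain fails Assumption 1′. If the innovations have a bounded density, the chain is nevertheless uniformly ergodic on a compact interval, by continuity of translations in $L_1$. Corollary 1 then applies to any finite-valued observation of it that satisfies Assumption 2.

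### 3.1. Examples

**Example 1** *Observation-driven models.*

Let $\{(Z_n,Y_n)\}$ be stationary, with $Z_n$ in a compact interval $\mathcal I$ and
$$P(Y_n=a\mid Z_n,Y_{n-1},Z_{n-1},\dots)=g_a(Z_n),\qquad Z_{n+1}=\psi_{Y_n}(Z_n).$$
Assume that $g_a>0$ and $\psi_a:\mathcal I\to\mathcal I$ are real-analytic near $\mathcal I$, with $|\psi_a'|<1$. The stable logistic autoregression is a special case. Condition M holds because both $p(a|uw)$ and $p(a|w)$ are averages of $g_a$ over the exponentially short interval $\psi_{w_k}\circ\cdots\circ\psi_{w_1}(\mathcal I)$.

For small $\eta$, each $\psi_a$ maps the closure of the complex $\eta$-neighbourhood $\mathcal D$ of $\mathcal I$ into $\mathcal D$. We use this as in Ruelle (1976). Write Cauchy's formula as $h(z)=\int\chi(z,s)h(s)\mu_0(ds)$, where $\mu_0$ is normalized arc length on $\partial\mathcal D$. Then (6) holds with
$$k_a(s,s')=g_a(s)\chi(\psi_a(s),s'),\qquad f(s)=\mathrm E\,\chi(Z_1,s),\qquad b=1.$$
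Separating real and imaginary parts gives real kernels on two copies of $\partial\mathcal D$. By Theorem 2(i), the process is an HMM satisfying Assumptions 1 and 2. In the terminology of Cox (1981), this observation-driven model is also parameter-driven.

**Example 2** *Exponential memorylessness is not sufficient.*

Take $\mathcal Y=\{-1,1\}$ and $\Gamma(z)\triangleq\sum_{k\ge1}z^k\,\mathrm E(Y_0Y_k)$. In any representation,
$$\Gamma(z)=\langle h,zQ(I-zQ)^{-1}h\rangle_\pi,\qquad h(x)\triangleq\mathrm E(Y_0|X_0=x).$$
Under Assumptions 1″ and 2, $Q^m$ is compact, so $\Gamma$ is meromorphic in $\mathbb C$.

Now consider a stationary process with
$$\mathrm E(Y_n\mid Y_{n-1},Y_{n-2},\dots)=\sum_{k\ge1}\alpha_kY_{n-k},\qquad\alpha_k=\frac{2^{-k}}{2k}.$$
It satisfies Condition M. Put $\alpha(z)\triangleq\sum_k\alpha_kz^k=-\frac12\log(1-z/2)$. The innovations form a white noise of variance $\sigma^2>0$, so on the unit circle
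$$1+\Gamma(z)+\Gamma(1/z)=\frac{\sigma^2}{(1-\alpha(z))(1-\alpha(1/z))}.$$
If $\Gamma$ were meromorphic in $\mathbb C$, then so would be $\alpha$, which is false at $z=2$. Hence this process has no representation satisfying Assumptions 1″ and 2.

**Example 3** *The three classes of laws are distinct.*

The reciprocals of the poles of $\Gamma$ are eigenvalues of $Q$. By Weyl's inequality they are square summable under Assumption 1, and $2m$-summable under Assumption 1′.

Let $(c_n)$ be convex and strictly decreasing from $c_0=1$ to zero. Then $(c_{|n|})$ is the Fourier sequence of a probability density $h_0$ on the circle (Katznelson 2004, Section I.4). Take
$$q(x,x')=\frac{1+h_0(x'-x)}2,\qquad\mathrm E(Y_0|X_0=x)=\sum_{n\ge1}4^{-n}\cos2\pi nx.$$
Assumptions 1″ and 2 hold, and $\Gamma$ has a pole at each $2/c_n$, $n\ge1$. For $c_n=(n+1)^{-1/4}$, Assumption 1′ holds with $m=5$, but no representation satisfies Assumption 1. For $c_n=1/\log(n+e)$, no representation satisfies Assumption 1′.

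## Appendix A. Necessity of the two conditions

**Proof of Proposition 1.** Let $c_0\triangleq\inf g$ and $G_ah\triangleq Q(g(a|\cdot)h)$. Put $G^w\triangleq G_{w_1}\cdots G_{w_k}$ and $\beta_w\triangleq G^w1$, so that $p(w)=\pi(\beta_w)$.

*Step 1.* By invariance of $\pi$, we have $\pi(\beta_{av})\ge c_0\pi(\beta_v)$. Apply Assumption 1″ with $\eta=c_0^m/2$ to the level sets of $\beta_v$. For $|w|=m$, this gives
$$\sup\beta_{wv}\le M\pi(\beta_v)+\eta\sup\beta_v.$$
Thus $R(v)\triangleq\sup\beta_v/\pi(\beta_v)$ satisfies $R(wv)\le Mc_0^{-m}+R(v)/2$. It follows that $R\triangleq\sup_vR(v)<\infty$.

*Step 2.* Choose $l$ with $\sup_x\|Q^l(x,\cdot)-\pi\|\le1/(4R)$. Given $Y_1\cdots Y_k=w$, the hidden chain is an inhomogeneous Markov chain. Its kernel over a block $w'$ of $l$ observations is $h\mapsto G^{w'}(\beta h)/G^{w'}\beta$, where $\beta=\beta_v$ and $v$ is the part of $w$ after the block. This kernel dominates
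$$c_0^l\,Q^l(x,dx')\,\frac{\beta(x')}{R\pi(\beta)}.$$
For any $x$ and $\tilde x$,
$$\big(Q^l(x,\cdot)\wedge Q^l(\tilde x,\cdot)\big)(\beta)\ge\pi(\beta)-\frac{2\sup\beta}{4R}\ge\frac{\pi(\beta)}2.$$
The Dobrushin coefficient over each block is therefore at most $1-c_0^l/(2R)$. So the function $x\mapsto P(Y_{k+1}=a\mid X_0=x,\ Y_1\cdots Y_k=w)$ has oscillation at most $C\tau^k$ for some $\tau<1$. It is bounded below by $c_0$, and both $p(a|uw)$ and $p(a|w)$ are averages of it. Condition M follows.

*Step 3.* For $|w|=m$, the operator $G^w$ has a density with respect to $\pi$, bounded by that of $Q^m$. Given $\eta$, truncate this density at the level $M$ of Assumption 1″. The truncated operator is Hilbert–Schmidt. The remainder has norm at most $\eta$ on $L_\infty(\pi)$ and at most 1 on $L_1(\pi)$, hence at most $\eta^{1/2}$ on $L_2(\pi)$. So each $G^w$ is compact, and so is their sum $Q^m$.

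The operators $G_\psi\triangleq\sum_a\psi(a)G_a$ are contractions of $L_2(\pi)$. A product of $m$ of them is a combination of the $G^w$ with coefficients in $[0,1]$. Hence, for every $\eta\in(0,1)$, there is an $n$ such that every such product has at most $n$ singular values above $\eta$. Now
$$p(u,\varphi,v)=\langle(G^u)^*1,\ G_{\varphi_1}\cdots G_{\varphi_k}\beta_v\rangle_\pi,$$
and $(G^u)^*1$ and $\beta_v$ have norm at most 1. Taking exterior powers gives $D_N(k)\le\eta^{(N-n)\lfloor k/m\rfloor}$ for $N>n$. Since $\eta$ is arbitrary, Condition H holds. □

## Appendix B. Lyapunov exponents and compact linear realization

### B.1. Proof of Proposition 2

For a compact operator $M$, let $\Delta_N(M)\triangleq\|\wedge^NM\|=s_1(M)\cdots s_N(M)$, with $\Delta_0=1$. Put
$$h_N(k)\triangleq\mathrm E\log\Delta_N(H_k),\qquad\Lambda_N\triangleq\limsup_k\frac{h_N(k)}k\in[-\infty,\infty).$$
Bounding $\Delta_N$ by the Hilbert–Schmidt norm of the exterior power gives $\Delta_N(H_k)\le2^ND_N(k)$. So Condition H implies $\Lambda_N/N\to-\infty$.

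*Step 1.* We show that, unless $\Delta_N(H_k)$ vanishes identically, $h_N(k)$ is finite and
$$\|\log\Delta_N(H_k)-h_N(k)\|_{L_{10}}\le C_N\sqrt k.\tag{7}$$
We use the following inequality of Brudnyi and Ganzburg (1973). If $F\ne0$ is a polynomial of degree at most $N$ on $[0,1]^d$, the set $\{|F|\le t\sup|F|\}$ has measure at most $4d\,t^{1/N}$.

The operator $\wedge^NH_k$ is a polynomial of degree at most $N$ in each $\varphi_i$. Applying the inequality in all the variables to a non-zero matrix coefficient shows that $V\triangleq\log\Delta_N(H_k)$ has moments of all orders.

Let $V^{(i)}$ be the supremum of $V$ over $\varphi_i$. Fix the other variables, and apply the inequality to a matrix coefficient that nearly attains this supremum. This gives $\|V-V^{(i)}\|_{L_{10}}\le C_N$. Since $V^{(i)}$ does not depend on $\varphi_i$, the $i$th increment of the Doob martingale of $V$ equals that of $V-V^{(i)}$. Burkholder's inequality now gives (7). In particular, for fixed $\epsilon>0$, a deviation of size $\epsilon k$ has probability $O(k^{-5})$.

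*Step 2.* If $\|T\|\le B$ and $\|L\|\le B$, then
$$\Delta_N(TM)\Delta_N(ML)\le\Delta_N(M)\Delta_N(TML)+4B^{2N}\Delta_{N-1}(M)\Delta_{N+1}(M).\tag{8}$$
This replaces the determinantal identity used by Hadamard. To prove it, let $\sigma\triangleq\Delta_N(M)$. The operator $\wedge^NM$ is the sum of a rank-one term $\sigma\langle\cdot,y'\rangle y$, with unit vectors $y,y'$, and a remainder of norm $\sigma'\le\sigma$, where $\sigma\sigma'=\Delta_{N-1}(M)\Delta_{N+1}(M)$.

Put $t\triangleq\|(\wedge^NT)y\|$ and $t'\triangleq\|(\wedge^NL)^*y'\|$, both at most $B^N$. Then
$$\Delta_N(TM)\le\sigma t+B^N\sigma',\qquad\Delta_N(ML)\le\sigma t'+B^N\sigma',\qquad\Delta_N(TML)\ge\sigma tt'-B^{2N}\sigma'.$$
These three bounds give (8).

*Step 3.* Suppose that $\Lambda_N$ is finite and $2\Lambda_N>\Lambda_{N-1}+\Lambda_{N+1}$. We show that $h_N(k)/k\to\Lambda_N$. Since $\Delta_N(H_{k+1})\le B^N\Delta_N(H_k)$, all the $h_N(k)$ are finite.

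Fix $\epsilon>0$ with $2\Lambda_N-8\epsilon>\Lambda_{N-1}+\Lambda_{N+1}$. Let $k$ be large and such that
$$h_N(k+1)\ge(\Lambda_N-2\epsilon)(k+1).\tag{9}$$
Apply (8) with $M=H_k$, $T=T_{\varphi_{k+1}}$ and $L=L_{\varphi_0}$, where $\varphi_0$ is a further independent uniform variable. By (1), $TM$ and $ML$ have the law of $H_{k+1}$, and $TML$ has the law of $H_{k+2}$.

By Step 1, outside an event of probability $O(k^{-5})$, the left side of (8) is at least $e^{(2\Lambda_N-6\epsilon)(k+1)}$ and the last term is at most $e^{(2\Lambda_N-7\epsilon)(k+1)}$. Outside that event, therefore,
$$Z\triangleq\log\frac{\Delta_N(M)\Delta_N(TML)}{\Delta_N(TM)\Delta_N(ML)}\ge-2e^{-\epsilon k}.$$
By (7), $\operatorname{var}Z\le Ck$. Applying the Cauchy–Schwarz inequality to $Z-\mathrm EZ$ on the exceptional event, we obtain
$$h_N(k+2)-2h_N(k+1)+h_N(k)=\mathrm EZ\ge-Ck^{-2}.\tag{10}$$

The sequence $h_N(k)-(\Lambda_N-\epsilon)k$ is unbounded above. Choose a large $k_0$ such that it reaches a positive record at $k_0+1$. Then (9) holds at $k_0$, and $h_N(k_0+1)-h_N(k_0)\ge\Lambda_N-\epsilon$. Take $k_0$ so large that the errors in (10) sum to at most $\epsilon$ over $k\ge k_0$. By induction, every later increment of $h_N$ is at least $\Lambda_N-2\epsilon$, and (9) persists. Letting $\epsilon\to0$ proves the claim.

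*Step 4.* Since $\Lambda_0=0$ and $\Lambda_j/j\to-\infty$, the least concave majorant of $j\mapsto\Lambda_j$ is a polygonal line that agrees with $\Lambda$ at its vertices. If there is a last vertex, then $\Lambda_j=-\infty$ beyond it. Step 3 applies at every vertex $N\ge1$.

For each $k$, the function $j\mapsto h_j(k)$ is concave. Between two vertices, $\liminf_kh_j(k)/k$ is therefore at least the majorant, and hence at least $\Lambda_j$. So $h_j(k)/k\to\Lambda_j$ for every $j$. By (7) and the Borel–Cantelli lemma, $k^{-1}\log\Delta_j(H_k)\to\Lambda_j$ almost surely.

Take $\lambda_j\triangleq\Lambda_j-\Lambda_{j-1}$ when $\Lambda_j$ is finite, and $\lambda_j\triangleq-\infty$ otherwise. By concavity, $\lambda_j\le\Lambda_j/j\to-\infty$. □

### B.2. Finite-rank corrections

**Lemma 2.** *Assume Condition H, and let $\rho\in(0,1)$. On an event that depends only on $\varphi_1,\dots,\varphi_n$ and has probability tending to one, there is an orthogonal projection $\Pi$ of finite rank such that*
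$$\|H_n(I-\Pi)\|\le\rho^n,\qquad\|\Pi x\|\le2^n\|Hx\|+\rho^n\|x\|\quad(x\in\mathcal H).$$

**Proof.** Choose $\alpha\in(0,1)$ with $(2B/\rho)^\alpha<2$. Then choose a real number $\chi_*$, different from every $\lambda_j$, with $(2e^{\chi_*}/\rho)^\alpha\le\rho$. Let $\chi_1>\dots>\chi_r$ be the distinct exponents above $\chi_*$, and put $\chi_{r+1}\triangleq\chi_*$. Let $l$ be the number of the $\chi_i$ that are at least $\log\rho$. Take $\epsilon>0$ so small that
$$4r\epsilon\le\log2,\qquad3\epsilon<\min_i(\chi_i-\chi_{i+1}),\qquad\chi_{l+1}+\epsilon\le\log\rho.$$

Put $s\triangleq\lceil\alpha n\rceil$. By Proposition 2, the following holds for all $t\in[s,n]$ with probability tending to one. The singular values of $H_t$ with exponent $\chi_i$, $i\le r$, lie between $e^{(\chi_i-\epsilon)t}$ and $e^{(\chi_i+\epsilon)t}$, and the others are at most $e^{\chi_*t}$. Let $P_1(t),\dots,P_{r+1}(t)$ be the corresponding spectral projections of $H_t^*H_t$, and put $\Pi_i(t)\triangleq P_1(t)+\dots+P_i(t)$.

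Take $\Pi\triangleq\Pi_l(n)$, or $\Pi=0$ if $l=0$. The first inequality of the lemma is immediate.

Let $j>i$, and let $x$ be in the range of $P_j(t)$. By (1),
$$e^{(\chi_i-\epsilon)(t+1)}\|\Pi_i(t+1)x\|\le\|H_{t+1}x\|\le Be^{(\chi_j+\epsilon)t}\|x\|.$$
Hence, for large $n$, for $s\le t<n$ and for every $x\in\mathcal H$,
$$\|\Pi_i(t+1)x\|\le\|\Pi_i(t)x\|+\sum_{j>i}e^{(\chi_j-\chi_i+3\epsilon)t}\|\Pi_j(t)x\|.\tag{11}$$
Put $\xi\triangleq\|H_sx\|+e^{\chi_*s}\|x\|$. We have $\|\Pi_i(s)x\|\le e^{(\epsilon-\chi_i)s}\xi$ and $\|\Pi_{r+1}(t)x\|=\|x\|\le e^{-\chi_*s}\xi$. Sum the geometric series in (11) and use downward induction on $i$. For large $n$ this gives
$$\max_{s\le t\le n}\|\Pi_i(t)x\|\le e^{(4(r+1-i)\epsilon-\chi_i)s}\,\xi.$$
Therefore $\|\Pi x\|\le(2/\rho)^s(B^s\|Hx\|+e^{\chi_*s}\|x\|)$. The choices of $\alpha$ and $\chi_*$ complete the proof. □

We now return from random combinations to individual words. Call a non-negative sequence $(\epsilon_n)$ *negligible* if $\epsilon_n^{1/n}\to0$.

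**Lemma 3.** *Assume Condition H. There are a constant $C$ and a negligible sequence $(\epsilon_n)$ such that, for each word $w$ of length $n\ge1$, some operator $F_w$ of finite rank satisfies*
$$\|H(L_w-F_w)\|\le\epsilon_n,\qquad\|F_wx\|\le C^n\|Hx\|+\epsilon_n\|x\|.\tag{12}$$

**Proof.** Fix $\rho$, and let $n$ be so large that the event $\mathcal G$ of Lemma 2 has probability at least $1/2$. Consider a multilinear form $\Phi(\varphi)=\sum_{|v|=n}\Phi_v\prod_i\varphi_i(v_i)$. For real $\alpha$ and $\beta$,
$$\int_0^1|\alpha t+\beta|^{-1/2}dt\le\sqrt8\,|\alpha|^{-1/2}.$$
Integrating successively in $\varphi_n(w_n),\dots,\varphi_1(w_1)$ gives $\mathrm E|\Phi|^{-1/2}\le8^{n/2}|\Phi_w|^{-1/2}$. Hence
$$|\Phi_w|\le4\cdot8^n\sup_{\mathcal G}|\Phi|.$$
By duality in finite dimension, there are finitely many points $\varphi^{(i)}\in\mathcal G$ and real numbers $m_i$, with $\sum_i|m_i|\le5\cdot8^n$, such that $\Phi_w=\sum_im_i\Phi(\varphi^{(i)})$ for every $\Phi$.

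In particular, $L_w=\sum_im_iL^{(i)}$, where $L^{(i)}$ is the value of $L_{\varphi_n}\cdots L_{\varphi_1}$ at $\varphi^{(i)}$. Let $\Pi^{(i)}$ be the projection of Lemma 2 at that point, and put $F_w\triangleq\sum_im_iL^{(i)}\Pi^{(i)}$. Then (12) holds with $C=80B$ and $\epsilon_n=5(8B\rho)^n$.

The constant $C$ does not depend on $\rho$, so we may let $\rho$ tend to zero slowly with $n$. For the finitely many remaining $n$, take $F_w=0$ and $\epsilon_n=2B^n$. □

### B.3. Proof of Proposition 3

*Step 1.* Cut a word $w$ into consecutive complete blocks $w^{(0)},\dots,w^{(j)}$ of lengths $1,2,4,\dots,2^j$, followed by a remainder $w'$ of length less than $2^{j+1}$. Put $W_\varnothing\triangleq I$ and
$$W_w\triangleq L_{w'}(L_{w^{(j)}}-F_{w^{(j)}})\cdots(L_{w^{(0)}}-F_{w^{(0)}}),\qquad\Xi_{wa}\triangleq L_aW_w-W_{wa}.$$
By (12), $\|W_w\|\le C^{|w|}$. With $n=2^j$ we have $n\le|w|<4n$. The identity $HL_{w'}=T_{w'}H$ and the first part of (12) then give $\|HW_w\|\le C^n\epsilon_n$.

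The operator $\Xi_{wa}$ vanishes unless the letter $a$ completes a block. In that case write $wa=vv'$, where $v'$ is this block, of length $n$, and $|v|=n-1$. Then $\Xi_{wa}=F_{v'}W_v$ has finite rank, and the second part of (12) gives
$$\|\Xi_{wa}\|\le C^n\big(\|HW_v\|+\epsilon_n\big).$$
Consequently, the sequence
$$\epsilon_k'\triangleq\max_{|w|=k,\ a\in\mathcal Y}\big(\|HW_w\|+\|\Xi_{wa}\|\big)$$
is negligible.

*Step 2.* Let $t_k\triangleq k^{-1}+2\sup_{i\ge k}(\epsilon_i')^{1/i}$, $\sigma_0\triangleq1$ and $\sigma_k\triangleq t_1\cdots t_k$. Then $\sigma_{k+1}/\sigma_k\to0$, and $\epsilon_k'\le2^{-k}\sigma_k$ for $k\ge1$.

Let $V_j$ be the finite-dimensional space spanned by $\mathbf 1_\varnothing$ and the ranges of the $\Xi_w$ with $1\le|w|\le j$. For each $j\ge0$ and each word $w$, take a copy of $V_j$. Write its elements as $[x;j,w]$, with norm
$$\sigma_{|w|}\,(j+1)^{1/(|w|+1)}\,\|x\|.$$
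Let $E$ be the $\ell_1$-sum of these copies, and define
$$A_a[x;j,w]\triangleq[x;j,wa]+[\Xi_{wa}x;\,|w|+1,\varnothing].$$
On the copy indexed by $(j,w)$, with $|w|=k$, the norm of $A_a$ is at most
$$\frac{\sigma_{k+1}}{\sigma_k}(j+1)^{-\frac1{(k+1)(k+2)}}+\frac{(k+2)\epsilon_k'}{\sigma_k}(j+1)^{-\frac1{k+1}}.$$
This tends to zero as $j+k\to\infty$. So $A_a$ is a norm limit of operators of finite rank.

The map $O[x;j,w]\triangleq HW_wx$ is bounded from $E$ to $\mathcal H$. The definition of $\Xi_{wa}$ gives $OA_a=T_aO$. Take $f\triangleq[\mathbf 1_\varnothing;0,\varnothing]$ and $b(y)\triangleq(Oy)(\varnothing)$. Then
$$b(A_wf)=(T_wH\mathbf 1_\varnothing)(\varnothing)=p(w).\qquad\square$$

## Appendix C. Positive realization

**Proof of Lemma 1.** By (3), each $u\in U$ has a unique $h_u\in\operatorname{Lip}(\Omega)$ such that $b(A_vu)=\int_{[v]}h_u\,dP$ for all words $v$. The map $u\mapsto h_u$ is linear, and so it is bounded on $U$.

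Let $\eta\triangleq c\tau/2$ and $\|x\|\le1$. Starting from $x_\varnothing=x$, use (4) repeatedly to write
$$A_{w'}x_w=u_{ww'}+x_{ww'}\qquad(|w'|=m),$$
with $u_w\in U$, $\|x_w\|\le\eta^{|w|}$ and $\|u_w\|\le C\eta^{|w|}$. For $\omega\in\Omega$, we get
$$b(A_{\omega^k}x)=\sum_j\int_{[\omega_{j+1}\cdots\omega_k]}h_{u_{\omega^j}}\,dP+O(\eta^k),$$
where $j$ runs over the positive multiples of $m$ up to $k$.

Divide by $p(\omega^k)$, which is at least $c^jp(\omega_{j+1}\cdots\omega_k)$ and at least $c^k$. The $j$th term is then bounded by $C(\eta/c)^j$, and the remainder tends to zero. With $\vartheta$ denoting the shift on $\Omega$, dominated convergence gives
$$Jx(\omega)\triangleq\lim_k\frac{b(A_{\omega^k}x)}{p(\omega^k)}=\sum_j\frac{h_{u_{\omega^j}}(\vartheta^j\omega)}{(\mathcal L_{\omega^j}1)(\vartheta^j\omega)}.$$
The first expression shows that $J$ is linear, that $Jf=1$, and that $JA_a=\mathcal L_aJ$.

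For the second expression, note that $\mathcal L_w1\ge c^{|w|}$ and $\operatorname{lip}(\log\mathcal L_w1)\le C_1/(1-\tau)$. Considering separately the pairs of sequences that do and do not share their first $j$ letters, we see that the $j$th term has norm at most $C(\eta/c)^j\tau^{-j}=C2^{-j}$ in $\operatorname{Lip}(\Omega)$. Hence $J$ is bounded. □

**Proof of Proposition 4.**

*Step 1: a space on which the $\mathcal L_a$ are compact.* For a finite signed measure $\lambda$ on $S$, put $\lambda(e)\triangleq\int e_s\,\lambda(ds)$. Let $E$ be the space of these functions, with the quotient norm
$$\|h\|\triangleq\inf\{\|\lambda\|:\lambda(e)=h\}.$$
It is a Banach space continuously embedded in $\operatorname{Lip}(\Omega)$, and $\|e_s\|\le1$.

We have $\mathcal L_a\lambda(e)=(\lambda K_a)(e)$. The map $\lambda\mapsto\lambda K_a$ is compact, since $K_a$ is a uniform limit of kernels with finitely many distinct rows. So $\mathcal L_a$ is compact on $E$. As $E$ embeds injectively in the continuous functions, Ehrling's lemma gives a constant $C_2$ such that
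$$\|\mathcal L_ah\|\le(c/2)\|h\|+C_2\sup|h|.\tag{13}$$

*Step 2: a strictly invariant cone.* Let $\alpha\triangleq(C_1+1)/(1-\tau)$ and $R\triangleq2+2C_2e^\alpha/c$. Define the closed convex cone
$$\mathcal C\triangleq\big\{h\in E:\ \|h\|\le R\inf h,\ \ h(\omega)\le e^{\alpha\operatorname{dist}(\omega,\omega')}h(\omega')\text{ for all }\omega,\omega'\big\},$$
and let $\mathcal C_1\triangleq\{h\in\mathcal C:P(h)=1\}$.

If $h\in\mathcal C_1$, then $\|h\|\le R$ and $\sup h\le e^\alpha\inf h$. Using $p_a\ge c$ and (13), we find
$$\inf\mathcal L_ah\ge ce^{-\alpha},\qquad\operatorname{lip}(\log\mathcal L_ah)\le C_1+\tau\alpha=\alpha-1,\qquad\|\mathcal L_ah\|\le(R-1)\inf\mathcal L_ah.$$
The constant function 1 satisfies the same three bounds. So $\mathcal C$ contains balls of one fixed radius about 1 and about all the $\mathcal L_ah$, $h\in\mathcal C_1$.

We use part of this margin to obtain Assumption 2. For small $\delta>0$, put
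$$\mathcal L\triangleq\sum_a\mathcal L_a,\qquad\mathcal M_a\triangleq\frac{\mathcal L_a-\delta\mathcal L}{1-d\delta},\qquad g(y|a)\triangleq(1-d\delta)\mathbb 1_{y=a}+\delta.$$
Then
$$\sum_a\mathcal M_a=\mathcal L,\qquad\sum_ag(y|a)\mathcal M_a=\mathcal L_y.\tag{14}$$
Let $M_a$ be the corresponding combination of the kernels $K_a$. Fix $\delta$ and $\kappa\in(0,1]$ so that $\mathcal C$ contains the closed balls of radius $\kappa$ about 1 and about all the $\mathcal M_ah$, $h\in\mathcal C_1$.

*Step 3: decomposition with positive weights.* Put $h_{s,\pm}\triangleq1\pm\kappa e_s/2$. These functions lie in $\mathcal C$ and take values in $[1/2,3/2]$. Let $\eta\triangleq\kappa^2/14$. Choose a finite $\eta$-net $\{\lambda_j\}$ of the set $\{\lambda M_a:\|\lambda\|\le R+1,\ a\in\mathcal Y\}$. Let $U$ be the span of 1 and the $\lambda_j(e)$.

Consider $h=\lambda(e)\in\mathcal C_1$ with $\|\lambda\|\le R+1$. Take the first $j$ for which $\zeta\triangleq\lambda M_a-\lambda_j$ has norm at most $\eta$, and let $\zeta^\pm$ be its Jordan parts. For any probability $\mu$ on $S$,
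$$\mathcal M_ah=u+\frac2\kappa\sum_\pm\int h_{s,\pm}\,(\zeta^\pm+\eta\mu)(ds),\tag{15}$$
where
$$u\triangleq\lambda_j(e)-\frac2\kappa(\|\zeta\|+2\eta)\in U.$$
Moreover, $\|u-\mathcal M_ah\|\le\eta+6\eta/\kappa\le\kappa/2$.

All the possible $u$ therefore lie in a compact subset of the interior of $\mathcal C\cap U$ in $U$, and this subset does not depend on $\mu$. Cover it by the interiors of finitely many simplices with vertices in $\mathcal C\setminus\{0\}$. Call the vertices $h_i$, $i\in I$. For some $\epsilon_0>0$, every $u-\epsilon_0\sum_ih_i$ still lies in their convex hull. Using a triangulation of this hull, we can write, measurably in $u$,
$$u=\sum_{i\in I}c_i(u)h_i,\qquad\epsilon_0\le c_i(u)\le1+\epsilon_0.\tag{16}$$

*Step 4: the Markov kernel.* We now have a function $h_z\in\mathcal C$ for each $z\in I\sqcup(S\times\{+,-\})$. The numbers $m(z)\triangleq P(h_z)$ are bounded above and away from zero.

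Represent $h_z/m(z)$ by a measure $\lambda^z$ of norm at most $R+1$. For $z=(s,\pm)$, take $\lambda^z\triangleq(\delta_{s_0}\pm\kappa\delta_s/2)/m(z)$, where $\delta_s$ is the point mass; its norm is at most 3. By (15) and (16), there are non-negative kernels $N_a$ such that
$$\frac{\mathcal M_ah_z}{m(z)}=\int N_a(z,dz')\,h_{z'}.$$
Define
$$Q\big((a',z),\{a\}\times dz'\big)\triangleq m(z')N_a(z,dz').$$
By (3) and (14), its total mass is $P(\mathcal Lh_z)/m(z)=1$.

The terms $\eta\mu$ in (15) and the bounds in (16) give the lower bound in (5). Since $|\zeta|\le|\lambda_j|+C|\lambda^z||K|$, the upper bound holds with
$$\nu\triangleq\sum_j|\lambda_j|+|K|(s_0,\cdot)+\sum_{z\in I}|\lambda^z||K|.$$
Neither $I$ nor $\nu$ depends on $\mu$.

*Step 5: the law of the observations.* Let the state $(a,z)$ emit $y$ with probability $g(y|a)\ge\delta$. By (14) and induction on $|w|$, the chain started at $X_0=(a',z)$ emits $w$ at times $1,\dots,|w|$ with probability $P(\mathcal L_wh_z)/m(z)$.

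For $z=(s_0,+)$ the function $h_z$ is constant, so this probability is $p(w)$. From that state the observations have the stationary law $P$. By (5), the chain converges in total variation to its invariant law. Hence the observations of the stationary model also have law $P$. □

## Appendix D. Realization with a bounded transition density

**Proof of Theorem 2.** In all three parts, Condition M is necessary by Proposition 1. Under Assumption 1, formula (6) holds as in the proof of Corollary 1. Under Assumption 1′, the operators $A_a=G_a^*$ of Appendix A realize $p$ on $L_2(\pi)$, and their products of length $m$ have bounded kernels. A finite state space gives finite rank. It remains to prove sufficiency, so we assume Condition M.

*Part (i).* Define $A_ax(s')\triangleq\int x(s)k_a(s,s')\mu_0(ds)$. These operators are bounded from $L_1(\mu_0)$ to $L_\infty(\mu_0)$, are compact on $L_2(\mu_0)$, and realize $p$. We cannot restrict them to the reachable space, because the bounded kernels might be lost. We modify them by an operator of finite rank instead.

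Let $E_1$ be the closure of the reachable space in $L_1$, and let $\Pi_0$ be the orthogonal projection of $L_2$ onto $E_1\cap L_2$. By the Hahn–Banach theorem, the bounded functions that annihilate $E_1$ are dense in $\ker\Pi_0$. By compactness, we can choose the orthogonal projection $\Pi$ onto the span of finitely many such functions so that
$$\|A_a(I-\Pi_0-\Pi)\|\le c\tau/4\qquad(a\in\mathcal Y).$$
The operators $A_a'\triangleq A_a(I-\Pi)$ have bounded kernels $k_a'$. They agree with the $A_a$ on the reachable space, so they also realize $p$.

Since $A_a$ is continuous from $L_1$ to $L_2$, the compact operator $A_a\Pi_0$ takes its values in the $L_2$-closure of the reachable space. Hence the $A_a'$ satisfy (4) on $L_2$ with $m=1$. Let $J$ be given by Lemma 1, and define
$$e_s(a\omega)\triangleq\frac{J\big(k_a'(s,\cdot)\big)(\omega)}{p_a(\omega)}.$$
This family is bounded in $\operatorname{Lip}(\Omega)$. The relation $JA_a'=\mathcal L_aJ$ gives $Jx=\int x(s)e_s\,\mu_0(ds)$. Therefore
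$$\mathcal L_ae_s=\int k_a'(s,s')\,e_{s'}\,\mu_0(ds').$$
Adjoin a point $s_0$ of measure zero, with $e_{s_0}=1$ and $k_a'(s_0,\cdot)=A_a'f$.

It remains to make the rows relatively compact. The map $s\mapsto(k_a'(s,\cdot))_a$ takes values in a separable Banach space, so its law is tight. There are thus increasing Borel sets $S_j\ni s_0$, $j\ge0$, with $\mu_0(S_j^c)\le4^{-j}$, on each of which the rows are relatively compact in $L_1$. Discard the null set outside their union. Let $V(s)\triangleq2^j$, where $j$ is the first index with $s\in S_j$. Then $V\mu_0$ is a finite measure.

Replace $e_s$ by $e_s/V(s)$, and put
$$K_a(s,ds')\triangleq\frac{k_a'(s,s')\,V(s')}{V(s)}\,\mu_0(ds').$$
The rows with $s\in S_j$ are relatively compact by dominated convergence, and the others have norm at most $C2^{-j}$. We have a signed model with $|K|(s,\cdot)\le CV\mu_0$. Apply Proposition 4 with $\mu$ proportional to $V\mu_0+\nu$. Then (5) becomes $\epsilon\gamma\le Q(x,\cdot)\le C\gamma$, which is Assumption 1.

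*Part (ii).* Restrict the realization to the closure of the reachable space, and scale the norm so that $\|f\|=1$. After doubling $m$, the operators $A_w$, $|w|=m$, are of trace class. Lemma 1 provides $J$.

Combine the singular value expansions of these finitely many operators. This gives unit vectors $x_0=f,x_1,\dots$ and a summable positive sequence $(\sigma_n)$ such that, for $|w|=m$,
$$A_wx=\sum_nc_n(w,x)x_n,\qquad|c_n(w,x)|\le\sigma_n\|x\|.$$
Choose $V_n\ge1$ with $V_0=1$, $V_n\to\infty$ and $\sum_n\sigma_nV_n^m<\infty$. On $S\triangleq\{(n,w):|w|<m\}$, put
$$e_{n,w}\triangleq V_n^{|w|-m}JA_wx_n.$$
For $|w|<m-1$, let $K_a((n,w),\cdot)$ be the mass $V_n^{-1}$ at $(n,wa)$. For $|w|=m-1$, let it give mass $V_n^{-1}V_{n'}^mc_{n'}(wa,x_n)$ to each $(n',\varnothing)$. The row at $(n,w)$ has norm at most $C/V_n$, so this is a signed model.

Let $\mu_0(n,w)\triangleq\sigma_nV_n^m$. Then $\mu_0|K|\le C\mu_0$, and the rows with $|w|=m-1$ are dominated by $C\mu_0$. Any $m$ successive steps use one such row, so $|K|^m(s,\cdot)\le C\mu_0$.

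Apply Proposition 4 with $\mu$ proportional to $\sum_{j<m}(\mu_0+\nu)|K|^j$. Then $\gamma\tilde K\le C\gamma$ and $\tilde K^m(x,\cdot)\le C\gamma$. Expanding the $m$th power of the upper bound in (5) gives $Q^m(x,\cdot)\le C\gamma$. The lower bound in (5) gives $Q^m(x,\cdot)\ge\epsilon\gamma$. So Assumption 1′ holds.

*Part (iii).* By (3), finite rank means that the functions $\mathcal L_w1$ span a finite-dimensional space. A basis of this space that contains 1 gives a signed model with $S$ finite. Apply Proposition 4 with $\mu$ uniform. □

## References

Anderson, B.D.O. (1999) The realization problem for hidden Markov models. *Math. Control Signals Systems*, **12**, 80–120.

Augat, M.L., Martin, R.T.W. and Shamovich, E. (2024) Operator realizations of non-commutative analytic functions. Preprint, arXiv.

Berbee, H. (1987) Chains with infinite connections: uniqueness and Markov representation. *Probab. Theory Related Fields*, **76**, 243–253.

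Blackwell, D. and Koopmans, L. (1957) On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*, **28**, 1011–1015.

Boyle, M. and Petersen, K. (2011) Hidden Markov processes in the context of symbolic dynamics. In *Entropy of Hidden Markov Processes and Connections to Dynamical Systems*. Cambridge: Cambridge University Press.

Brudnyi, Yu.A. and Ganzburg, M.I. (1973) On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, **7**, 345–356.

Cappé, O., Moulines, E. and Rydén, T. (2005) *Inference in Hidden Markov Models*. New York: Springer-Verlag.

Cox, D.R. (1981) Statistical analysis of time series: some recent developments. *Scand. J. Statist.*, **8**, 93–115.

Dharmadhikari, S.W. (1963) Sufficient conditions for a stationary process to be a function of a finite Markov chain. *Ann. Math. Statist.*, **34**, 1033–1041.

Douc, R. and Matias, C. (2001) Asymptotics of the maximum likelihood estimator for general hidden Markov models. *Bernoulli*, **7**, 381–420.

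Douc, R., Moulines, E. and Rydén, T. (2004) Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Ann. Statist.*, **32**, 2254–2304.

Fox, M. and Rubin, H. (1968) Functions of processes with Markovian states. *Ann. Math. Statist.*, **39**, 938–946.

Gilbert, E.J. (1959) On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*, **30**, 688–697.

Hadamard, J. (1892) Essai sur l'étude des fonctions données par leur développement de Taylor. *J. Math. Pures Appl. (4)*, **8**, 101–186.

Heller, A. (1965) On stochastic processes derived from Markov chains. *Ann. Math. Statist.*, **36**, 1286–1291.

Jensen, J.L. and Petersen, N.V. (1999) Asymptotic normality of the maximum likelihood estimator in state space models. *Ann. Statist.*, **27**, 514–535.

Katznelson, Y. (2004) *An Introduction to Harmonic Analysis*, 3rd edition. Cambridge: Cambridge University Press.

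Lalley, S.P. (1986) Regenerative representation for one-dimensional Gibbs states. *Ann. Probab.*, **14**, 1262–1271.

Liverani, C. (1995) Decay of correlations. *Ann. of Math.*, **142**, 239–301.

Monràs, A. and Winter, A. (2016) Quantum learning of classical stochastic processes: the completely positive realization problem. *J. Math. Phys.*, **57**, 015219.

Raghunathan, M.S. (1979) A proof of Oseledec's multiplicative ergodic theorem. *Israel J. Math.*, **32**, 356–362.

Ruelle, D. (1976) Zeta-functions for expanding maps and Anosov flows. *Invent. Math.*, **34**, 231–242.

Ruelle, D. (1982) Characteristic exponents and invariant manifolds in Hilbert space. *Ann. of Math.*, **115**, 243–290.

Vidyasagar, M. (2011) The complete realization problem for hidden Markov models: a survey and some new results. *Math. Control Signals Systems*, **23**, 1–65.
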